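# Support Vector Regression: A Short Derivation of the Vapnik Error Quadrangle

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, elementary proof of the main result of Malandii and Uryasev [2022], which identifies the *Risk Quadrangle* (RQ) of *Support Vector Regression* (SVR). The $\varepsilon$-insensitive loss is a maximum of three affine functions. Retaining one of them on the lower tail of the distribution, one in the middle, and one on the upper tail gives a lower bound for the *Vapnik error*. The bound is the deviation, and its equality case is the statistic. The proof needs no minimax theorem, no differentiation, and no property of *Conditional Value-at-Risk* (CVaR) beyond its definition. It also corrects the published formula for the statistic, which can give too large a set when quantiles are not unique. The same inequality yields the CVaR Norm Quadrangle.

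## 1 Introduction

*Regression* fits a function of observed factors to a random variable by making an error of the residual small. What it estimates is decided by the simplest instance of the problem, the fitting of a constant. For an error $\mathcal E$ and a random variable $X$, the least value of $\mathcal E(X-C)$ over $C\in\mathbb R$ is the *deviation*, and the set of optimal constants is the *statistic*. The RQ theory of Rockafellar and Uryasev [2013] ties these objects to measures of *risk* and *regret*.

SVR comes in two versions: the $\varepsilon$-SVR of Vapnik [1995], which uses the Vapnik error $\mathbb E[|X|-\varepsilon]_+$, and the $\nu$-SVR of Schölkopf et al. [2000], which uses the CVaR norm. Schölkopf et al. related their method to discarding both tails of a sample and averaging the two extreme remaining points. Steinwart and Christmann [2008] studied the $\varepsilon$-insensitive loss in connection with sparsity and median estimation. Mafusalov and Uryasev [2016] found the quadrangle of the CVaR norm.

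The quadrangle of the Vapnik error is the central result of Malandii and Uryasev [2022, Proposition 3.4]. Their proof has four stages:

1. The error is written as a maximum over confidence levels by the dual CVaR formula of Rockafellar and Royset [2014].
2. The minimum and maximum are exchanged by Sion's theorem.
3. The inner problem is solved by the theorem of Mafusalov and Uryasev.
4. The outer problem is solved using the one-sided derivatives of CVaR and the CVaR optimization formula of Rockafellar and Uryasev [2002].

The overview by Grechuk et al. [2026, Example 5] restates the result with a reference to that paper. We know of no other proof.

**Contribution.** We replace these four stages by one pointwise inequality, integrated against the quantile function (see Proposition 3.1 and Appendix A.2). The argument covers every integrable random variable. Atoms and gaps in the support need no separate treatment.

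One line of the original statement has to be amended. The statistic is given there as a union of Minkowski averages of quantile intervals, and this equality fails for a two-point distribution (see Section 5). The exact formula averages only those pairs of quantile points that are $2\varepsilon$ apart. We prove this formula, and we prove all other assertions of the original proposition as stated. We also give a necessary and sufficient condition for the union formula to hold (see Corollary 3.2).

The ingredients are classical. Bounding a partial moment by a tail integral of the quantile function is a standard device in the theory of CVaR, cf. Ogryczak and Ruszczyński [2002]. Our inequality is a form of the fact that equal-tailed intervals minimize the expected *interval score*, cf. Winkler [1972] and Gneiting and Raftery [2007]. The observation made here is that this inequality, which we prove directly, determines the whole quadrangle.

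**Outline.** Section 2 recalls the two SVR problems. Section 3 fixes the definitions and states the main proposition with two corollaries. Section 4 draws the consequences for SVR. Section 5 works through exact examples, and Section 6 concludes. The main proof is in Appendix A.2 and does not depend on Sections 2, 4, or 5.

## 2 SVR Problems

This section records the problems that motivate the two errors. Write $[a]_+=\max\{0,a\}$. Let $Y$ be an integrable target, $\mathbf X$ a vector of $n$ integrable factors, and $\lambda>0$. Denote the residual by $Z(\mathbf w,b)=Y-\mathbf w^\top\mathbf X-b$. A finite training sample corresponds to the empirical distribution.

For $\varepsilon\ge0$, the *$\varepsilon$-SVR* problem is

$$\min_{\mathbf w,b}\quad \mathbb E[|Z(\mathbf w,b)|-\varepsilon]_+ +\frac\lambda2\|\mathbf w\|_2^2. \tag{1}$$

For $\alpha=1-\nu\in[0,1)$, the *$\nu$-SVR* problem is

$$\min_{\mathbf w,b}\quad \langle\!\langle Z(\mathbf w,b)\rangle\!\rangle_\alpha+\frac\lambda2\|\mathbf w\|_2^2, \tag{2}$$

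where $\langle\!\langle\cdot\rangle\!\rangle_\alpha$ is the CVaR norm of Definition 3.2.

## 3 Risk Quadrangles of SVR

This section defines the functionals involved and states the main result. Throughout, $X\in\mathcal L^1(\Omega)$ has distribution function $F$. Sums and multiples of sets are taken in the Minkowski sense.

### 3.1 Quantiles and CVaR

**Definition 3.1 (Quantile).** For $u\in(0,1)$, the *quantile* is the compact interval $q_u(X)=[q_u^-(X),q_u^+(X)]$, where

$$q_u^-(X)=\sup\{x\mid F(x)<u\},\qquad q_u^+(X)=\inf\{x\mid F(x)>u\}.$$

We also put $q_0(X)=\{\operatorname{ess\,inf}X\}$. The *quantile function* is $Q(u)=q_u^-(X)$, $u\in(0,1)$.

We use two textbook facts, verified for completeness in Appendix A.1.

- **(Q1)** The function $Q$ is nondecreasing and has the distribution of $X$ under Lebesgue measure on $(0,1)$. In particular, $Q(0+)=\operatorname{ess\,inf}X$ and $Q(1-)=\operatorname{ess\,sup}X$.
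- **(Q2)** For $u\in(0,1)$, we have $q_u(X)=[Q(u-),Q(u+)]$. Equivalently, $t\in q_u(X)$ if and only if $Q\le t$ a.e. on $(0,u)$ and $Q\ge t$ a.e. on $(u,1)$.

**Definition 3.2 (CVaR and CVaR Norm).** For $\alpha\in[0,1)$, the *CVaR* and the non-scaled *CVaR norm* are

$$\bar q_\alpha(X)=\frac1{1-\alpha}\int_\alpha^1Q(u)\,du,\qquad \langle\!\langle X\rangle\!\rangle_\alpha=(1-\alpha)\,\bar q_\alpha(|X|).$$

### 3.2 Vapnik Error and CVaR Norm Quadrangles

**Definition 3.3 (Generated Quadrangle, cf. Rockafellar and Uryasev [2013]).** The regret, deviation, risk, and statistic *generated* by an error $\mathcal E$ are

$$\begin{aligned}
\mathcal V(X)&=\mathcal E(X)+\mathbb E[X], & \mathcal D(X)&=\min_C\mathcal E(X-C),\\
\mathcal R(X)&=\min_C\{C+\mathcal V(X-C)\},\qquad & \mathcal S(X)&=\operatorname*{argmin}_C\mathcal E(X-C).
\end{aligned}$$

Since $C+\mathcal V(X-C)=\mathcal E(X-C)+\mathbb E[X]$, the two minimization problems have the same solutions, and $\mathcal R(X)=\mathcal D(X)+\mathbb E[X]$. Thus only $\mathcal D$ and $\mathcal S$ have to be computed.

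For $\alpha\in[0,1)$, we always write

$$p=\frac{1-\alpha}2\in\Big(0,\frac12\Big],\qquad 1-p=\frac{1+\alpha}2,$$

and we set

$$\begin{aligned}
\mathcal S_\alpha(X)&=\tfrac12\big(q_p(X)+q_{1-p}(X)\big),\\
\mathcal R_\alpha(X)&=(1-p)\,\bar q_p(X)+p\,\bar q_{1-p}(X)=\int_p^1Q\,du+\int_{1-p}^1Q\,du,\\
\mathcal D_\alpha(X)&=\mathcal R_\alpha(X)-\mathbb E[X]=\int_{1-p}^1Q\,du-\int_0^pQ\,du.
\end{aligned}\tag{3}$$

These are the elements of the CVaR Norm Quadrangle. We use (3) only as notation and recover that identification in Corollary 3.3. The subscript $\varepsilon$ marks the functionals generated by the Vapnik error.

**Proposition 3.1 (Quantile Symmetric Average Quadrangle).** *Let $X\in\mathcal L^1(\Omega)$ and $0\le\varepsilon<\frac12(\operatorname{ess\,sup}X-\operatorname{ess\,inf}X)$. Then*

$$\mathcal A_\varepsilon(X)=\Big\{\alpha\in[0,1)\ \Big|\ \varepsilon\in\tfrac12\big(q_{(1+\alpha)/2}(X)-q_{(1-\alpha)/2}(X)\big)\Big\}\neq\varnothing.$$

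*For every $\alpha\in\mathcal A_\varepsilon(X)$, the quadrangle of the Vapnik error is given by*

$$\begin{aligned}
\mathcal S_\varepsilon(X)&=\Big\{\tfrac{s+t}2\ \Big|\ s\in q_p(X),\ t\in q_{1-p}(X),\ t-s=2\varepsilon\Big\},\\
\mathcal R_\varepsilon(X)&=\mathcal R_\alpha(X)-(1-\alpha)\varepsilon,\\
\mathcal D_\varepsilon(X)&=\mathcal D_\alpha(X)-(1-\alpha)\varepsilon,\\
\mathcal V_\varepsilon(X)&=\mathbb E[|X|-\varepsilon]_++\mathbb E[X],\\
\mathcal E_\varepsilon(X)&=\mathbb E[|X|-\varepsilon]_+.
\end{aligned}$$

*Proof.* The proof is given in Appendix A.2. $\square$

Malandii and Uryasev [2022] state this result for $X\in\mathcal L^2(\Omega)$, with the statistic written as

$$\mathcal S_\varepsilon(X)=\bigcup_{\alpha\in\mathcal A_\varepsilon(X)}\mathcal S_\alpha(X). \tag{4}$$

The next corollary determines when (4) is valid.

**Corollary 3.2 (Union Formula).** *Under the assumptions of Proposition 3.1, $\mathcal S_\varepsilon(X)\subseteq\mathcal S_\alpha(X)$ for every $\alpha\in\mathcal A_\varepsilon(X)$. Equality (4) holds if and only if*

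$$q_{1-p}(X)=q_p(X)+2\varepsilon\quad\text{for every }\alpha\in\mathcal A_\varepsilon(X).$$

*In particular, (4) holds whenever these quantiles are single points, for example when the support of $X$ is an interval.*

*Proof.* Fix $\alpha\in\mathcal A_\varepsilon(X)$, and put $I=q_p(X)+\varepsilon$ and $J=q_{1-p}(X)-\varepsilon$. Then

$$\mathcal S_\varepsilon(X)=I\cap J\subseteq\tfrac12(I+J)=\mathcal S_\alpha(X).$$

The left endpoint of $I\cap J$ is the larger of the left endpoints of $I$ and $J$, while that of $\frac12(I+J)$ is their mean. The right endpoints compare in the same way, with "smaller" in place of "larger". Hence the inclusion is an equality exactly when $I=J$. $\square$

The inequality behind Proposition 3.1 also gives the formulas that served as an input to the earlier proof.

**Corollary 3.3 (CVaR Norm Quadrangle, Mafusalov and Uryasev [2016]).** *For $\alpha\in[0,1)$, the statistic, risk, and deviation generated by $\langle\!\langle\cdot\rangle\!\rangle_\alpha$ on $\mathcal L^1(\Omega)$ are those in (3).*

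*Proof.* The proof is given in Appendix A.3. $\square$

## 4 Consequences for SVR

This section returns to problems (1) and (2). It first relates their solutions and then describes the optimal intercept.

### 4.1 Relation between $\varepsilon$-SVR and $\nu$-SVR

For finite samples, the following correspondence goes back to Schölkopf et al. [2000] and Chang and Lin [2002].

**Proposition 4.1 (Correspondence of Solutions).** *Write $Z^*=Z(\mathbf w^*,b^*)$.*

*(i) If $(\mathbf w^*,b^*)$ solves (2), then it solves (1) for every $\varepsilon\in q_\alpha(|Z^*|)$.*

*(ii) If $(\mathbf w^*,b^*)$ solves (1) and $0\le\varepsilon<\frac12(\operatorname{ess\,sup}Y-\operatorname{ess\,inf}Y)$, then it solves (2) for some $\alpha\in[0,1)$ with $\mathbb P(|Z^*|<\varepsilon)\le\alpha\le\mathbb P(|Z^*|\le\varepsilon)$.*

*Proof.* The proof is given in Appendix A.4. $\square$

**Remark 1 (The Quantifier in (ii)).** Malandii and Uryasev [2022, Proposition 4.1] state (i) in this form, and state (ii) for *each* $\alpha$ in the corresponding half-open interval. Section 5 shows that "some" cannot be replaced by "each".

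### 4.2 Deviation Minimization and Estimation

The penalty in (1) and (2) does not involve $b$. Minimizing over $b$ first therefore replaces each error by its deviation at $Y-\mathbf w^\top\mathbf X$, and the optimal intercepts form the corresponding statistic. For $\varepsilon$-SVR, the intercept should be taken from the set in Proposition 3.1, since a point of the union in (4) may be suboptimal.

Proposition 3.1 can also be applied to the conditional distribution of $Y$ given $\mathbf X=\mathbf x$, whenever it is integrable and its range exceeds $2\varepsilon$. Every minimizer of the conditional Vapnik error is then an average of two symmetric conditional quantiles, at a level that may depend on $\mathbf x$. So the amendment to (4) preserves this interpretation of SVR.

## 5 Case Study

This section checks the formulas on distributions for which everything can be computed by hand.

**Statistic.** Let $X=\pm1$ with equal probabilities and $\varepsilon=\frac12$. Then $q_{1/2}(X)=[-1,1]$, while $q_p(X)=\{-1\}$ and $q_{1-p}(X)=\{1\}$ for $p<\frac12$. Hence $\mathcal A_\varepsilon(X)=\{0\}$, and the union in (4) is $[-1,1]$. However,

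$$\mathcal E_\varepsilon(X-1)=\tfrac34>\tfrac12=\mathcal E_\varepsilon(X),$$

so $1$ is not a minimizer and (4) fails. Table 1 adds two cases with $\alpha>0$.

| Equally likely values of $X$ | $\varepsilon$ | $\mathcal A_\varepsilon(X)$ | $\mathcal D_\varepsilon(X)$ | $\mathcal S_\varepsilon(X)$ | Union in (4) |
|---|---|---|---|---|---|
| $-1,1$ | $1/2$ | $\{0\}$ | $1/2$ | $[-1/2,1/2]$ | $[-1,1]$ |
| $-3,-1,1,3$ | $2$ | $\{1/2\}$ | $1/2$ | $[-1,1]$ | $[-1,1]$ |
| $-3,-1,1,3$ | $5/2$ | $\{1/2\}$ | $1/4$ | $[-1/2,1/2]$ | $[-1,1]$ |

*Table 1: The statistic of the Vapnik error and the union formula.*

The extra points enter the earlier proof at the exchange of minimum and maximum. The exchange preserves the optimal value, but a minimizer of the inner problem at an optimal $\alpha$ need not solve the original problem.

**Correspondence of Solutions.** Let $\mathbf X=\mathbf 0$, $\mathbb P(Y=0)=\frac23$, $\mathbb P(Y=1)=\frac13$, and $\varepsilon=0$. Then $(\mathbf 0,0)$ solves (1), and the interval in Remark 1 is $[0,\frac23)$. This point does not solve (2) for $\alpha=\frac12$, because

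$$\langle\!\langle Y\rangle\!\rangle_{1/2}=\tfrac13>\tfrac14=\langle\!\langle Y-\tfrac12\rangle\!\rangle_{1/2}.$$

## 6 Conclusion

This paper derived both SVR quadrangles from the inequality

$$\mathbb E[|X-C|-\varepsilon]_++(1-\alpha)\varepsilon\ \ge\ \mathcal D_\alpha(X),$$

which is tight exactly when $C-\varepsilon$ and $C+\varepsilon$ are quantiles at levels $(1-\alpha)/2$ and $(1+\alpha)/2$. Fixing $\varepsilon$ and choosing $\alpha$ gives the quadrangle of the Vapnik error, including its exact statistic (Proposition 3.1). Fixing $\alpha$ and choosing $\varepsilon$ gives the quadrangle of the CVaR norm (Corollary 3.3).

## A Appendices

### A.1 Background on the Quantile Function

The function $Q$ is nondecreasing by definition. Right-continuity of $F$ gives $Q(v)\le t\iff v\le F(t)$. Hence $\{Q\le t\}$ has measure $F(t)$, which proves (Q1). The same equivalence gives

$$\begin{aligned}
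Q\le t\text{ on }(0,u)&\iff u\le F(t)\iff t\ge q_u^-(X),\\
Q\ge t\text{ on }(u,1)&\iff F(x)\le u\text{ for all }x<t\iff t\le q_u^+(X).
\end{aligned}$$

A monotone function that satisfies such a bound a.e. on an open interval satisfies it everywhere on that interval. This proves (Q2).

### A.2 Proof of Proposition 3.1

*Step 1: a lower bound.* Let $\alpha\in[0,1)$, $\varepsilon\ge0$, and $C\in\mathbb R$ be arbitrary. By (Q1),

$$\mathcal E_\varepsilon(X-C)=\int_0^1\max\{\,C-\varepsilon-Q,\ \ 0,\ \ Q-C-\varepsilon\,\}\,du.$$

Retain the first entry of the maximum on $(0,p)$, the second on $(p,1-p)$, and the third on $(1-p,1)$. The outer intervals have the same length, so $C$ cancels, and (3) gives

$$\mathcal E_\varepsilon(X-C)\ \ge\ \int_0^p(C-\varepsilon-Q)\,du+\int_{1-p}^1(Q-C-\varepsilon)\,du\ =\ \mathcal D_\alpha(X)-(1-\alpha)\varepsilon. \tag{5}$$

Equality holds if and only if the retained entry is a largest one almost everywhere. Since $\varepsilon\ge0$, this means that, almost everywhere,

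$$Q\le C-\varepsilon\ \text{ on }(0,p),\qquad C-\varepsilon\le Q\le C+\varepsilon\ \text{ on }(p,1-p),\qquad Q\ge C+\varepsilon\ \text{ on }(1-p,1).$$

By (Q2), equality in (5) is therefore equivalent to

$$C-\varepsilon\in q_p(X)\quad\text{and}\quad C+\varepsilon\in q_{1-p}(X). \tag{6}$$

*Step 2: attainment.* Let $\alpha\in\mathcal A_\varepsilon(X)$. By definition, there are $s\in q_p(X)$ and $t\in q_{1-p}(X)$ with $t-s=2\varepsilon$. The midpoints of such pairs are exactly the constants $C$ satisfying (6). The right-hand side of (5) does not depend on $C$, so it is the minimum $\mathcal D_\varepsilon(X)$, and these midpoints form $\mathcal S_\varepsilon(X)$. Adding $\mathbb E[X]$ to the deviation and to the error gives the risk and the regret.

*Step 3: the set $\mathcal A_\varepsilon(X)$ is nonempty.* The function $g(u)=Q(1-u)-Q(u)$ is nonincreasing on $(0,1)$, and

$$g(0+)=\operatorname{ess\,sup}X-\operatorname{ess\,inf}X>2\varepsilon\ge0=g(\tfrac12).$$

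Hence $p=\sup\{u\mid g(u)>2\varepsilon\}$ lies in $(0,\frac12]$, and

$$2\varepsilon\in[g(p+),\,g(p-)]=q_{1-p}(X)-q_p(X),$$

where the equality follows from (Q2). Thus $1-2p\in\mathcal A_\varepsilon(X)$. $\square$

### A.3 Proof of Corollary 3.3

Let $Z\in\mathcal L^1(\Omega)$, and let $G$ be the quantile function of $|Z|$. For $t\in\mathbb R$, bound $[G-t]_+$ from below by $0$ on $(0,\alpha)$ and by $G-t$ on $(\alpha,1)$. Integration gives

$$\mathbb E[|Z|-t]_++(1-\alpha)t\ \ge\ \int_\alpha^1G\,du=\langle\!\langle Z\rangle\!\rangle_\alpha. \tag{7}$$

Equality holds if and only if $G\le t$ on $(0,\alpha)$ and $G\ge t$ on $(\alpha,1)$, that is,

$$\mathbb P(|Z|<t)\le\alpha\le\mathbb P(|Z|\le t). \tag{8}$$

In particular, it holds for every $t\in q_\alpha(|Z|)\subset[0,\infty)$. This is the CVaR optimization formula of Rockafellar and Uryasev [2002] for $|Z|$.

Taking $Z=X-C$ and applying (5), we obtain

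$$\langle\!\langle X-C\rangle\!\rangle_\alpha=\min_{\varepsilon\ge0}\{\mathcal E_\varepsilon(X-C)+(1-\alpha)\varepsilon\}\ \ge\ \mathcal D_\alpha(X).$$

By (6), equality holds exactly when $C=(s+t)/2$ for some $s\in q_p(X)$ and $t\in q_{1-p}(X)$ with $s\le t$. The condition $s\le t$ is automatic if $p<\frac12$, and can be arranged by exchanging $s$ and $t$ if $p=\frac12$. So the minimum over $C$ is $\mathcal D_\alpha(X)$, and the set of minimizers is $\mathcal S_\alpha(X)$. Adding $\mathbb E[X]$ gives the risk. $\square$

### A.4 Proof of Proposition 4.1

Consider the jointly convex function

$$H(\mathbf w,b,t)=\mathbb E[|Z(\mathbf w,b)|-t]_++\frac\lambda2\|\mathbf w\|_2^2,\qquad t\in\mathbb R.$$

By (7), a triple $(\mathbf w^*,b^*,\varepsilon)$ minimizes $H+(1-\alpha)t$ if and only if $(\mathbf w^*,b^*)$ solves (2) and (8) holds with $Z=Z^*$ and $t=\varepsilon$.

*(i)* For $\varepsilon\in q_\alpha(|Z^*|)$, the triple is such a minimizer. Fixing $t=\varepsilon$ shows that $(\mathbf w^*,b^*)$ solves (1).

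*(ii)* The value function $v(t)=\inf_{\mathbf w,b}H(\mathbf w,b,t)$ is convex, nonincreasing, and $1$-Lipschitz. Moreover, $0\le v(t)\le\mathbb E[|Y|-t]_+\to0$ as $t\to\infty$.

If $v(\varepsilon)=0$, then $\mathbf w^*=\mathbf 0$ and $|Y-b^*|\le\varepsilon$ almost surely, contrary to the bound on $\varepsilon$. Thus $\varepsilon$ does not minimize $v$, and a subgradient of $v$ at $\varepsilon$ has the form $-(1-\alpha)$ with $\alpha\in[0,1)$. For all $(\mathbf w,b,t)$,

$$H(\mathbf w,b,t)+(1-\alpha)t\ \ge\ v(t)+(1-\alpha)t\ \ge\ v(\varepsilon)+(1-\alpha)\varepsilon=H(\mathbf w^*,b^*,\varepsilon)+(1-\alpha)\varepsilon.$$

Hence $(\mathbf w^*,b^*,\varepsilon)$ minimizes $H+(1-\alpha)t$, which gives both assertions of (ii). $\square$
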